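# Law of small numbers for Minkowski sums: a Lévy–Khinchin theorem for random compact sets in a separable Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all limit laws of Minkowski sums of independent, uniformly negligible random compact sets in a separable Banach space. Neither convexity nor moments are assumed. The limits are exactly the infinitely divisible laws. Each is the law of the sum of a fixed convex compact set $K$, a Gaussian vector and a centered Poisson sum of compact sets. The law determines $K$, the Gaussian distribution and the image of the Poisson intensity under $A\mapsto A+K$, and it determines nothing more. We deduce necessary and sufficient conditions for convergence, a criterion for convexity of the limit, and a description of the stable laws. We also describe the tight limit laws for closed bounded sets in a separable Hilbert space. There the fixed set may be non-convex, and a limit need not be infinitely divisible.

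**Keywords:** random set, Minkowski sum, law of small numbers, infinite divisibility, Lévy measure, convexification, concentration inequality.

## 1. Introduction

A sum of many small independent random variables can concentrate at a constant, have Gaussian fluctuations, or be driven by a few rare terms, as in Poisson's law of small numbers. By the theorems of Lévy and Khinchin, every limit is a unique combination of these three. The same holds for random vectors in a separable Banach space (de Acosta *et al.*, 1978).

For Minkowski sums, concentration at a constant is the subject of the laws of large numbers (Artstein and Vitale, 1975), (Artstein and Hansen, 1985). Norkin and Wets (2012) seek its non-asymptotic form in a Hilbert space, which they call a law of small numbers. They point to the lack of an infinite dimensional Shapley–Folkman lemma as the obstacle for non-convex sets. Here we ask for all possible limits of such sums, including the Poisson ones.

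The closest earlier results concern convex sets. Infinitely divisible convex compact sets in $\mathbb R^d$ were characterized in (Mase, 1979) and (Giné and Hahn, 1985b). Stable convex compact sets in a Banach space were characterized in (Giné and Hahn, 1985a). See (Molchanov, 2017, Chapter 3) for a survey.

Two difficulties arise in the general case. The finite dimensional theory centers sets at the Steiner point, which has no continuous extension to infinite dimensions (Vitale, 1985). Limit theory on other semigroups, as in (Davydov *et al.*, 2008) and (Evans and Molchanov, 2017), identifies laws through multiplicative characters, and these do not separate non-convex sets. For example, $A=\{0,1,3,4\}$ and $C=\{0,1,2,3,4\}$ satisfy $A+A=A+C=C+C$, so every character agrees on them.

Our main results concern arbitrary random compact sets in a separable Banach space. Theorem 4.4 gives the representation, Theorem 5.2 its exact degree of uniqueness, and Theorem 5.3 the convergence criterion. To our knowledge, the first is new for convex sets in infinite dimensions, and the other two are new for non-convex sets even on the line. In place of characters we use a cancellation law for distributions (Theorem 5.1). Section 6 gives explicit integrability conditions. Section 7 treats closed bounded sets in a Hilbert space by means of a dimension free variance inequality.

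## 2. Limit theorems for sums of independent random variables and vectors

Let $B$ be a real separable Banach space. An *array* $(\xi_{ni})$ has finitely many independent terms in each row $n$. It is *infinitesimal* if $\max_i\mathbf P\{\|\xi_{ni}\|>\varepsilon\}\to0$ for every $\varepsilon>0$. We write $\mathcal L$ for a law and $\Rightarrow$ for convergence in law. A family of laws is *shift tight* if it becomes tight after suitable translations.

A *jump measure* $M$ does not charge zero, and its restriction $M|_\varepsilon$ to $\{\|x\|>\varepsilon\}$ is finite for every $\varepsilon>0$. We write $M_n\to M$ if $M_n|_\varepsilon\to M|_\varepsilon$ weakly whenever $M\{\|x\|=\varepsilon\}=0$. For a finite measure $\sigma$ of mass $|\sigma|$, the compound Poisson law is $e(\sigma)=e^{-|\sigma|}\sum_{k\ge0}\sigma^{*k}/k!$.

The next three theorems are classical; see (Araujo and Giné, 1980, Chapter 3), (Linde, 1986, Chapter 5) and (Ledoux and Talagrand, 1991, Chapter 6).

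**2.1 Theorem.** An infinitely divisible law on $B$ has a unique centered Gaussian part and a unique Lévy measure. Its $n$-th convolution roots converge to $\delta_0$. If the row sums of an infinitesimal array converge in law, then the limit is infinitely divisible and $\sum_i\mathcal L(\xi_{ni})$ converges to its Lévy measure.

**2.2 Theorem.** Let finite measures $M_k$ increase to a jump measure $M$. Then $M$ is a Lévy measure if and only if the laws $e(M_k)$ are shift tight. In this case they converge after translation by $-\int_{\|x\|\le1}x\,dM_k$. Finite sums of Lévy measures, and measures dominated by them, are Lévy measures. In a Hilbert space, $M$ is a Lévy measure if and only if $\int\min(1,\|x\|^2)\,dM<\infty$.

**2.3 Theorem.**

(a) If $\xi_n,\eta_n$ are independent and the sums $\xi_n+\eta_n$ are tight, then the $\xi_n$ are shift tight.

(b) A series of independent vectors that converges in law converges a.s.

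(c) If an array is uniformly bounded and the vectors $a_n+\sum_i\xi_{ni}$, $a_n\in B$, are tight, then their norms have bounded moments of every order.

**2.4 Lemma.** If sums of independent variables with values in $[0,\delta_n]$, where $\delta_n\to0$, converge in law, then the limit is constant.

*Proof.* A sum with mean $m_n$ has variance at most $\delta_nm_n$. By Chebyshev's inequality and tightness, $m_n$ is bounded. Hence the variance tends to zero. ∎

We also use two facts about a Poisson process $\Pi$ with intensity $\Lambda$ (Last and Penrose, 2017). For $g\ge0$, the sum $\sum_{x\in\Pi}g(x)$ is a.s. finite if and only if $\int\min(1,g)\,d\Lambda<\infty$ (Campbell's criterion). For $F\ge0$, Mecke's formula reads
$$\mathbf E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbf EF(x,\Pi+\delta_x)\,\Lambda(dx).$$

## 3. Poisson sums of compact sets

Let $\mathcal K$ be the Polish space of non-empty compact subsets of $B$ with the Hausdorff distance $\mathbf H$. Points are identified with singletons. Put $A\pm C=\{a\pm c:a\in A,\ c\in C\}$ and $\|A\|=\mathbf H(A,\{0\})$. Adding a fixed set does not increase $\mathbf H$. The definitions of Section 2 carry over to $\mathcal K$, with convolution defined by Minkowski addition. A law is *infinitely divisible* if it has an $n$-th convolution root for every $n$.

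A family in $\mathcal K$ is relatively compact exactly when its union is relatively compact in $B$. Consequently,
$$Z_n,\ Z_n'\text{ tight and } W_n\subset Z_n-Z_n'\quad\Longrightarrow\quad W_n\text{ tight}.\tag{1}$$

Let $\Theta$ be the unit ball of $B^*$ with its compact metrizable weak* topology. Write $\operatorname{co}A$ for the closed convex hull. The support function $h_A(u)=\sup_{a\in A}\langle u,a\rangle$ belongs to the separable Banach space $C(\Theta)$, and
$$h_{A+C}=h_A+h_C,\qquad \|h_A\|=\|A\|,\qquad \|h_A-h_C\|=\mathbf H(\operatorname{co}A,\operatorname{co}C)\le\mathbf H(A,C).$$
The map $A\mapsto h_A$ has compact preimages of compact sets, because the corresponding convex hulls form a compact family.

Fix a dense sequence $(u_k)$ in $\Theta$. Define the width in direction $u$ and an average width by
$$\beta_A(u)=h_A(u)+h_A(-u),\qquad w(A)=\sum_k2^{-k}\beta_A(u_k).$$
The functional $w$ is continuous, additive and non-negative. It vanishes exactly on singletons.

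We center sets at their lexicographic maximum, a device from set-valued integration (Olech, 1967).

**3.1 Lemma.** There is a positively homogeneous Borel map $\ell:\mathcal K\to B$ such that $\ell(A)\in A$, $\ell(A+C)=\ell(A)+\ell(C)$ and $\ell(\operatorname{co}A)=\ell(A)$.

*Proof.* Put $A_0=A$, and let $A_k$ be the set of maximizers of $u_k$ on $A_{k-1}$. These compact sets decrease to a single point $\ell(A)$, since the $u_k$ separate points. Clearly $(A+C)_k=A_k+C_k$. Also $(\operatorname{co}A)_k=\operatorname{co}A_k$, because points of a closed convex hull are barycenters of probability measures on the compact set. Finally,
$$h_{A_k}(v)=\lim_{t\to\infty}\big[h_{A_{k-1}}(tu_k+v)-t\,h_{A_{k-1}}(u_k)\big].$$
By induction, each $\langle u_k,\ell(A)\rangle=h_{A_{k-1}}(u_k)$ is Borel in $A$. The $u_k$ generate the Borel σ-field of $B$. ∎

Put $A^\circ=A-\ell(A)$. Then $0\in A^\circ\subset A-A$ and $(A+C)^\circ=A^\circ+C^\circ$.

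Let $\Lambda$ be a jump measure on $\mathcal K$ and let $\Pi$ be a Poisson process with this intensity. For $0<\varepsilon\le1$ put
$$P_\varepsilon=\sum_{A\in\Pi,\ \|A\|>\varepsilon}A,\qquad c_\varepsilon=\int_{\varepsilon<\|A\|\le1}\ell(A)\,\Lambda(dA),\qquad Y_\varepsilon=P_\varepsilon-c_\varepsilon .$$
We call $\Lambda$ a *Lévy measure* if $Y_\varepsilon$ converges in probability as $\varepsilon\downarrow0$, and denote the limit by $Y=Y(\Lambda)$. Let $\ell\Lambda$ be the image of $\Lambda$ under $\ell$, with its mass at zero removed.

**3.2 Lemma.** A jump measure $\Lambda$ is a Lévy measure if and only if the sets $P_\varepsilon^\circ$ are tight and $\ell\Lambda$ is a Lévy measure on $B$. In this case $Y_\varepsilon\to Y$ a.s. along every sequence $\varepsilon\downarrow0$.

*Proof.* The sets $P_\varepsilon^\circ$ increase as $\varepsilon\downarrow0$, so their tightness can be checked along a sequence. If $Y_\varepsilon$ converges, then $P^\circ_\varepsilon=Y^\circ_\varepsilon$ and $\ell(Y_\varepsilon)$ are tight along a sequence by (1). Theorem 2.2 now gives necessity.

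Conversely, by tightness and monotonicity, all the $P_\varepsilon^\circ$ lie in one compact set with probability arbitrarily close to one. They therefore converge a.s. to the closure of their union. The vectors $\ell(Y_\varepsilon)$ have independent increments. Up to a fixed translation, their laws are the centered laws of Theorem 2.2. By Theorem 2.3(b) they converge a.s. along every decreasing sequence. Thus $Y_\varepsilon=P_\varepsilon^\circ+\ell(Y_\varepsilon)$ converges. ∎

It follows that finite sums of Lévy measures on $\mathcal K$, and measures dominated by them, are Lévy measures. Applying the construction to the points of $\Pi$ with norm at most $\varepsilon$ gives a set $R_\varepsilon$, independent of $Y_\varepsilon$, with
$$Y=Y_\varepsilon+R_\varepsilon,\qquad \|R_\varepsilon\|=\|h_Y-h_{Y_\varepsilon}\|\to0\quad\text{in probability}.\tag{2}$$
Although $\ell$ need not be continuous, its additivity and (2) give
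$$\ell(Y)=\lim_{\varepsilon\downarrow0}\ell(Y_\varepsilon),\qquad Y^\circ=\sum_{A\in\Pi}A^\circ,\qquad w(Y)=\sum_{A\in\Pi}w(A).\tag{3}$$
In particular, $\int\min(1,w)\,d\Lambda<\infty$.

Let $K$ be convex and compact, $\gamma$ a centered Gaussian law on $B$, and $\Lambda$ a Lévy measure on $\mathcal K$. Define
$$[K,\gamma,\Lambda]=\mathcal L\big(K+G+Y(\Lambda)\big),$$
where $G$ has law $\gamma$ and is independent of $\Pi$. Then
$$[K,\gamma,\Lambda]*[K',\gamma',\Lambda']=[K+K',\gamma*\gamma',\Lambda+\Lambda'].\tag{4}$$

## 4. Limit laws for sums of independent random compact sets

We begin with uniformly small summands. The first half of the next proof adapts the argument that Gaussian convex sets are random translates of a fixed set; see (Giné and Hahn, 1985a).

**4.1 Lemma.** Let $T_n=a_n+\sum_iU_{ni}$, where $a_n\in B$ and the random compact sets $U_{ni}$ are independent, with $\|U_{ni}\|\le\delta_n\to0$. If $T_n\Rightarrow T$, then $T=K+G$ with $K$ a fixed convex compact set and $G$ a centered Gaussian vector.

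*Proof.* Theorem 2.3(c), applied to support functions, gives $\mathbf E\|T\|<\infty$. For $u,v\in B^*$ consider
$$g(A)=h_A(u)+h_A(v)-h_A(u+v).$$
This functional is continuous and additive, vanishes on singletons, and satisfies $0\le g(A)\le2(\|u\|+\|v\|)\|A\|$. By Lemma 2.4, $g(T)$ is a.s. constant. Taking a countable dense family of pairs $u,v$, we find that $h_T-\mathbf Eh_T$ is a.s. linear. It is weak* continuous on $\Theta$, so it equals $\langle\cdot,G\rangle$ for a random vector $G$ in $B$.

Each $\langle u,G\rangle$ is centered and normal, since $h_T(u)$ is a limit of shifted sums of uniformly small independent variables. The set $K=\operatorname{co}T-G$ has support function $\mathbf Eh_T$ and is therefore non-random.

It remains to show that $T$ is convex. Let $\pi_dx=(\langle u_k,x\rangle)_{k\le d}$, and give $\mathbb R^d$ the maximum norm. The Shapley–Folkman lemma yields $\mathbf H(\pi_dT_n,\operatorname{co}\pi_dT_n)\le2d\delta_n$. Hence a.s. all the sets $\pi_dT$ are convex. For $x\in\operatorname{co}T$, the compact sets $\{y\in T:\pi_dy=\pi_dx\}$ are then non-empty and decreasing. Their common point must be $x$, so $x\in T$. ∎

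For an infinitesimal array $(X_{ni})$ of random sets, put
$$S_n=\sum_iX_{ni},\qquad \Lambda_n=\sum_i\mathcal L(X_{ni}).$$
Write $S_n=L_n^\varepsilon+T_n^\varepsilon$, where $L_n^\varepsilon$ collects the summands of norm greater than $\varepsilon$.

**4.2 Lemma.** Suppose that the masses of $\Lambda_n|_\varepsilon$ are bounded. Then the total variation distance between $\mathcal L(L_n^\varepsilon)$ and $e(\Lambda_n|_\varepsilon)$ tends to zero. Moreover, $\mathbf H(T_n^\varepsilon,\tilde T_n^\varepsilon)\to0$ in probability for a sum $\tilde T_n^\varepsilon=\sum_iU_{ni}$ independent of $L_n^\varepsilon$. Its terms are independent, and $U_{ni}$ has the law of $X_{ni}$ conditioned on $\|X_{ni}\|\le\varepsilon$.

*Proof.* Put $p_{ni}=\mathbf P\{\|X_{ni}\|>\varepsilon\}$. Realize $X_{ni}$ by an independent coin toss between $U_{ni}$ and a set with the law conditioned on $\|X_{ni}\|>\varepsilon$. The Poisson coupling of (Le Cam, 1960) bounds the total variation distance by $\sum_ip_{ni}^2\to0$. Also
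$$\mathbf E\,\mathbf H(T_n^\varepsilon,\tilde T_n^\varepsilon)\le\Big(\sum_ip_{ni}\Big)\max_i\mathbf E\|U_{ni}\|\to0 .\qquad∎$$

**4.3 Theorem.** Let the row sums of an infinitesimal array in $\mathcal K$ converge in law to $X$. Every subsequence has a further subsequence along which $\Lambda_n$ converges to a jump measure. Every such limit $\Lambda$ is a Lévy measure, and $\mathcal L(X)=[K,\gamma,\Lambda]$ for some $K$ and $\gamma$.

*Proof.* Apply Theorem 2.1 to the support functions. Since $A\mapsto h_A$ has compact preimages of compact sets, the measures $\Lambda_n|_\varepsilon$ are bounded and tight for every $\varepsilon$. A diagonal argument proves the first assertion. Assume from now on that $\Lambda_n\to\Lambda$.

Choose $\varepsilon_k\downarrow0$ with $\Lambda\{\|A\|=\varepsilon_k\}=0$. By Lemma 4.2, $L_n^{\varepsilon_k}\Rightarrow P_{\varepsilon_k}$. The sets $T_n^{\varepsilon_k}\subset S_n-L_n^{\varepsilon_k}$ are tight in $n$. Let $T^k$ be one of their limit points in law, taken independent of $\Pi$. Lemma 4.2 gives
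$$X\overset d=P_{\varepsilon_k}+T^k.$$
Consequently,
$$X^\circ\overset d=P^\circ_{\varepsilon_k}+(T^k)^\circ\supset P^\circ_{\varepsilon_k},\qquad \ell(X)\overset d=\ell(P_{\varepsilon_k})+\ell(T^k).$$
Thus the $P_{\varepsilon_k}^\circ$ are tight, and the $\ell(P_{\varepsilon_k})$ are shift tight by Theorem 2.3(a). By Theorem 2.2 and Lemma 3.2, $\Lambda$ is a Lévy measure.

Now $X\overset d=Y_{\varepsilon_k}+(T^k+c_{\varepsilon_k})$, and $Y_{\varepsilon_k}$ converges. By (1), a subsequence of $T^k+c_{\varepsilon_k}$ converges in law to some $T$. Hence $X\overset d=Y+T$ with independent terms.

Choose $n_k$ so that the laws of $T_{n_k}^{\varepsilon_k}$ and $T^k$ are within Prokhorov distance $1/k$. Along the same subsequence, $T_{n_k}^{\varepsilon_k}+c_{\varepsilon_k}\Rightarrow T$. Lemma 4.1 gives $T=K+G$. ∎

**4.4 Theorem** (Lévy–Khinchin representation). For a probability law $\mu$ on $\mathcal K$ the following are equivalent:

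(a) $\mu$ is infinitely divisible;

(b) $\mu$ is the limit law of the row sums of an infinitesimal array;

(c) $\mu=[K,\gamma,\Lambda]$ for a convex compact set $K$, a centered Gaussian law $\gamma$ and a Lévy measure $\Lambda$.

*Proof.* Assume (a). The images of the roots of $\mu$ in $C(\Theta)$ tend to $\delta_0$ by Theorem 2.1. Since $\|h_A\|=\|A\|$, the roots form an infinitesimal array, which proves (b). Theorem 4.3 shows that (b) implies (c). Under (c), formula (4) gives the $n$-th root $[K/n,\mathcal L(G/\sqrt n),\Lambda/n]$. ∎

## 5. Uniqueness of the representation and conditions for convergence

The Lévy measure is not unique. On the line, with $K=[0,1]$, the jumps $\{0,1\}$ and $[0,1]$ have the same effect. We show that absorption by $K$ is the only source of ambiguity. In particular, infinitely many small random jumps hide nothing from the distribution.

**5.1 Theorem** (cancellation). Let $\mu=[K,\gamma,\Lambda]$ and $\lambda\ge0$, and let $\sigma$ be a finite signed measure on $\mathcal K$. Then
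$$\sigma*(e^{-\lambda w}\mu)=0\quad\Longleftrightarrow\quad\sigma*\delta_K=0 .$$

*Proof.* Finite signed measures on $\mathcal K$ form a commutative Banach algebra under convolution. Since $w$ is additive, $\tau\mapsto\tilde\tau=e^{-\lambda w}\tau$ is a unital homomorphism of this algebra. By (2),
$$\tilde\mu=e^{-\lambda w(K)}\,\delta_K*\gamma*\widetilde{\mathcal L(Y_\varepsilon)}*\widetilde{\mathcal L(R_\varepsilon)} .$$
This proves the implication from right to left.

Suppose that $\sigma*\tilde\mu=0$, and put $\tau=\sigma*\delta_K$. The law of $Y_\varepsilon$ is a translate of a convolution exponential. It is therefore invertible in the algebra, and so is its image under the homomorphism. Hence
$$\tau*\gamma*\widetilde{\mathcal L(R_\varepsilon)}=0\quad\text{for every }\varepsilon.$$
Integrate a bounded Lipschitz function and let $\varepsilon\downarrow0$. By (2) we obtain $\tau*\gamma=0$.

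For bounded Borel $g$ and $u\in B^*$ it follows that
$$0=\int g(A^\circ)e^{i\langle u,\ell(A)\rangle}\,d(\tau*\gamma)=\hat\gamma(u)\int g(A^\circ)e^{i\langle u,\ell(A)\rangle}\,d\tau .$$
The characteristic function $\hat\gamma$ has no zeros. Thus the image of $\tau$ under $A\mapsto(A^\circ,\ell(A))$ vanishes. Since $A=A^\circ+\ell(A)$, we get $\tau=0$. ∎

Write $\Lambda*\delta_K$ for the image of $\Lambda$ under $A\mapsto A+K$. Because $h_A=h_{A+K}-h_K$, the quantities $\operatorname{co}A$, $\|A\|$, $\ell(A)$ and $w(A)$ are Borel functions of $A+K$.

**5.2 Theorem** (uniqueness). We have $[K,\gamma,\Lambda]=[K',\gamma',\Lambda']$ if and only if
$$K=K',\qquad\gamma=\gamma',\qquad\Lambda*\delta_K=\Lambda'*\delta_K .$$

*Proof.* Suppose that these equalities hold. Then $\Lambda|_\varepsilon*\delta_K=\Lambda'|_\varepsilon*\delta_K$, and the vectors $c_\varepsilon$ agree. Replacing one convolution factor at a time gives $e(\Lambda|_\varepsilon)*\delta_K=e(\Lambda'|_\varepsilon)*\delta_K$. Translate by $-c_\varepsilon$ and let $\varepsilon\downarrow0$. This proves sufficiency.

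Conversely, let $X=K+G+Y$ have the common law $\mu$. By (3),
$$h_{X^\circ}(u)=h_{K^\circ}(u)+\sum_{A\in\Pi}h_{A^\circ}(u).$$
The series is non-negative. It is arbitrarily small with positive probability, since $\Pi$ may have no point of norm greater than $\varepsilon$ while the independent set $R_\varepsilon$ is small. Thus $h_{K^\circ}(u)$ is the essential infimum of $h_{X^\circ}(u)$, and $K'$ is a translate of $K$.

Next we use a set version of the size-bias equation for non-negative infinitely divisible variables (Steutel and van Harn, 2004). Adding a point $A$ to $\Pi$ replaces $X$ by $X+A$. By (3) and Mecke's formula, for Borel $\varphi\ge0$,
$$\mathbf E\big[(w(X)-w(K))\varphi(X)\big]=\int w(A)\,\mathbf E\varphi(X+A)\,\Lambda(dA).$$
Take $\varphi$ to be $e^{-w}$ times an indicator, and put $\tilde\mu=e^{-w}\mu$. We obtain an identity between finite measures,
$$(w-w(K))\,\tilde\mu=(we^{-w}\Lambda)*\tilde\mu .$$
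It also holds for $\Lambda'$, with the same left side. Theorem 5.1 gives
$$(we^{-w}\Lambda)*\delta_K=(we^{-w}\Lambda')*\delta_K .$$
Since $w(A)$ is a function of $A+K$, we may divide by the weight wherever it is positive. Hence the restrictions of $\Lambda$ and $\Lambda'$ to non-singletons have the same image under $A\mapsto A+K$, and therefore under $\ell$.

By (3), the vector $\ell(X)$ has Gaussian part $\gamma$ and Lévy measure $\ell\Lambda$. Theorem 2.1 gives $\gamma=\gamma'$ and $\ell\Lambda=\ell\Lambda'$. Outside each ball about zero, subtract the finite contributions of non-singletons. This shows that $\Lambda$ and $\Lambda'$ agree on singletons. Therefore $\Lambda*\delta_K=\Lambda'*\delta_K$.

By sufficiency, $[K,\gamma,\Lambda']=\mu=[K',\gamma,\Lambda']$. No probability law on $\mathcal K$ is invariant under a non-zero translation, so $K=K'$. ∎

**5.3 Theorem** (law of small numbers). Let $(X_{ni})$ be an infinitesimal array in $\mathcal K$, and let $\mathcal L(X)=[K,\gamma,\Lambda]$. Then $S_n\Rightarrow X$ if and only if:

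(i) the $S_n$ are tight;

(ii) $\sum_ih_{X_{ni}}(u)\Rightarrow h_X(u)$ for every $u\in B^*$;

(iii) $\Lambda_n|_\varepsilon*\delta_K\to\Lambda|_\varepsilon*\delta_K$ weakly whenever $\Lambda\{\|A\|=\varepsilon\}=0$.

Condition (ii) involves only real variables and is decided by the classical criteria. In finite dimensions it implies (i).

*Proof.* Let $S_n\Rightarrow X$. Then (i) and (ii) are immediate. By Theorem 4.3, every subsequence contains one along which $\Lambda_n\to\Lambda'$ and $\mathcal L(X)=[K',\gamma',\Lambda']$. Theorem 5.2 gives $\Lambda'*\delta_K=\Lambda*\delta_K$. This proves (iii).

Conversely, assume (i)–(iii). Every subsequence contains one along which $\Lambda_n\to\Lambda'$ and $\mathcal L(S_n)\to[K',\gamma',\Lambda']$. By (iii), $\Lambda'*\delta_K=\Lambda*\delta_K$. Hence $h_{Y(\Lambda)}(u)$ and $h_{Y(\Lambda')}(u)$ have the same infinitely divisible law. Its characteristic function has no zeros, so (ii) gives
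$$h_K(u)+\langle u,G\rangle\overset d=h_{K'}(u)+\langle u,G'\rangle\quad\text{for all }u.$$
Thus $K=K'$ and $\gamma=\gamma'$. By Theorem 5.2, the subsequential limit is $\mathcal L(X)$. ∎

**5.4 Corollary** (convexification). A random set $X$ with law $[K,\gamma,\Lambda]$ is a.s. convex if and only if $A+K$ is convex for $\Lambda$-almost every $A$.

*Proof.* Let $\Lambda'$ be the image of $\Lambda$ under $\operatorname{co}$. Then $\operatorname{co}X$ has law $[K,\gamma,\Lambda']$. The set $X$ is a.s. convex exactly when $X\overset d=\operatorname{co}X$. By Theorem 5.2 this means $\Lambda*\delta_K=\Lambda'*\delta_K$. Since $\operatorname{co}A+K=\operatorname{co}(A+K)$, this is the stated condition. ∎

For $\alpha>0$, call $X$ *$\alpha$-stable* if, for every $n$, the sum of $n$ independent copies has the law of $n^{1/\alpha}X+a_n$ for some $a_n\in B$.

**5.5 Corollary.** Let $X$ be an $\alpha$-stable random compact set.

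(a) If $\alpha\ge1$, then $X$ is a random translate of a fixed convex set, which is a point if $\alpha>1$.

(b) If $\alpha<1$, then $X\overset d=a+\sum_{A\in\Pi}A$ with $a\in B$ and $\sum_{A\in\Pi}\|A\|<\infty$ a.s. The intensity $\Lambda$ is unique and satisfies $\Lambda(t\,\cdot)=t^{-\alpha}\Lambda$ for $t>0$.

(c) In case (b), let $\Lambda\ne0$, let $Z_i$ be iid random compact sets, and let $r_n\to\infty$. Then $r_n^{-1}\sum_{i\le n}Z_i\Rightarrow X-a$ if and only if $n\mathcal L(Z_1/r_n)\to\Lambda$.

*Proof.* The law of $X$ is infinitely divisible, so it equals some $[K,\gamma,\Lambda]$. Put $t=n^{1/\alpha}$. Dilation by $t$ dilates all three components, up to a translation of $K$. By (4) and Theorem 5.2,
$$nw(K)=tw(K),\qquad n\Lambda\{w>s\}=\Lambda\{w>s/t\}\quad(s>0).$$
So $K$ is a point unless $\alpha=1$. Integrability of $\min(1,w)$ gives $r\Lambda\{w>r\}\to0$ as $r\downarrow0$. For $\alpha\ge1$ this forces $\Lambda\{w>s\}=0$, proving (a).

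For $\alpha<1$, Theorem 5.2 gives $\gamma=\delta_0$ and shows that the dilation of $\Lambda$ by $n^{1/\alpha}$ is $n\Lambda$. Taking ratios and limits gives homogeneity. Thus $\Lambda\{\|A\|>r\}=cr^{-\alpha}$, and Campbell's criterion completes (b).

Necessity in (c) is Theorem 5.3(iii). Sufficiency follows by the usual argument, as in (Davydov *et al.*, 2008). The tail of $\|Z_1\|$ is regularly varying, so by Karamata's theorem $\limsup_n\mathbf E\|T_n^\varepsilon\|=O(\varepsilon^{1-\alpha})$. Lemma 4.2 gives $L_n^\varepsilon\Rightarrow P_\varepsilon$. Let $\varepsilon\downarrow0$. ∎

## 6. Lévy measures in Euclidean and Hilbert spaces

From now on $B=H$ is a separable Hilbert space.

**6.1 Lemma.** Let $\Lambda$ be a jump measure on closed bounded subsets of $H$, and put $\psi_\varepsilon(u)=\int_{\|A\|\le\varepsilon}\beta_A(u)\,d\Lambda$. If $\psi_1(u)<\infty$ for all $u$, then $\sup_{\|u\|\le1}\psi_\varepsilon(u)\to0$ as $\varepsilon\downarrow0$.

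*Proof.* The seminorm $\psi_1$ is finite and lower semicontinuous, so $\psi_1(u)\le c\|u\|$ by Baire's theorem. If the assertion fails, there are infinitely many disjoint shells $\{\varepsilon_{k+1}<\|A\|\le\varepsilon_k\}$ whose integrals define seminorms of norm greater than some $\eta>0$. By the Hahn–Banach theorem, the $k$-th seminorm dominates $|\langle x_k,\cdot\rangle|$ for a vector with $\|x_k\|>\eta$. All finite sums $\sum\pm x_k$ then have norm at most $c$. Averaging their squares over the signs gives $\sum\|x_k\|^2\le c^2$, a contradiction. ∎

**6.2 Theorem.** Every Lévy measure on the compact subsets of $H$ satisfies
$$\int\min\{1,\ \|A\|^2+\beta_A(u)\}\,\Lambda(dA)<\infty\quad\text{for every }u\in H.\tag{5}$$
Conversely, a jump measure satisfying (5) is a Lévy measure if $\dim H<\infty$, or if for some $N$ almost every $\operatorname{co}A$ is a polytope with at most $N$ vertices.

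*Proof.* For a Lévy measure, $\sum_{A\in\Pi}\beta_A(u)=\beta_Y(u)<\infty$. Choose a point of maximal norm in each $A^\circ$. Every finite signed sum of these points lies in $Y^\circ-Y^\circ$. Averaging over signs gives $\sum_{A\in\Pi}\|A^\circ\|^2\le(\operatorname{diam}Y)^2$. Campbell's criterion and Theorem 2.2, applied to $\ell\Lambda$, give (5).

Assume (5). Then $\ell\Lambda$ is a Lévy measure, and it suffices to prove that $P_\varepsilon^\circ$ converges in probability. In finite dimensions, $\|A^\circ\|\le\sum_k\beta_A(e_k)$ for an orthonormal basis, so $\sum_{A\in\Pi}\|A^\circ\|<\infty$ a.s.

In the polytope case, let $W$ be the sum of the $A^\circ$ over the points with $\delta<\|A\|\le\varepsilon$. Then $\mathbf Eh_W\le\psi_\varepsilon$. The difference between $h_W$ and an independent copy is a sum of terms $\pm h_{A_j^\circ}$ with independent signs, over a Poisson process of twice the intensity. With independent standard normal variables $g_j$, Jensen's inequality gives
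$$\mathbf E\|W\|\le\sup_{\|u\|\le1}\psi_\varepsilon(u)+\sqrt{\pi/2}\ \mathbf E\sup_{\|u\|\le1}\sum_jg_jh_{A_j^\circ}(u).$$
We have $|h_{A^\circ}(u)-h_{A^\circ}(v)|^2\le\sum_x\langle x,u-v\rangle^2$, where $x$ runs over the vertices of $\operatorname{co}A^\circ$. By the Sudakov–Fernique inequality, the expected supremum given the $A_j$ is at most $(4N\sum_j\|A_j\|^2)^{1/2}$. Hence
$$\mathbf E\,\mathbf H(P_\delta^\circ,P_\varepsilon^\circ)\le\mathbf E\|W\|\le\sup_{\|u\|\le1}\psi_\varepsilon(u)+\Big(4\pi N\int_{\|A\|\le\varepsilon}\|A\|^2\,d\Lambda\Big)^{1/2}.$$
This tends to zero by Lemma 6.1. ∎

In $\mathbb R^d$, condition (5) reads $\int\min\{1,\|A\|^2+\operatorname{diam}A\}\,d\Lambda<\infty$. Neither this simplification nor the general sufficiency of (5) survives in infinite dimensions.

**6.3 Examples.** (a) Let $(e_k)$ be orthonormal, and give mass $k$ to $\{0,k^{-2}e_k\}$. Theorem 6.2 shows that this is a Lévy measure, although $\int\min(1,\operatorname{diam}A)\,d\Lambda=\infty$.

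(b) The next construction follows the known counterexamples to uniform convergence in stochastic convex optimization; see (Feldman, 2016). Take orthonormal vectors $e_{kj}$, $j\le N_k$. Let $A_k$ contain zero and, independently with probability $4^{-k}$, each point $4^{-k}e_{kj}$. Put $\Lambda=\sum_k4^k\mathcal L(A_k)$, discarding the mass at $\{0\}$. Condition (5) holds, since
$$\int\|A\|^2\,d\Lambda\le\sum_k4^{-k},\qquad\int\beta_A(u)\,d\Lambda\le2\|u\|\sum_k2^{-k}.$$
Let $N_k$ grow sufficiently fast. With probability tending to one, the Poisson process has at least $4^k/2$ sets in block $k$, and they all share a non-zero point. Their sum has diameter at least $1/2$. By (2), $\Lambda$ is not a Lévy measure.

The same idea shows that the dimension free bound stated in (Norkin and Wets, 2012, Theorem 4.2) needs an additional assumption. Let $X$ contain zero and, independently with probability $1/2$, each of $e_1,\dots,e_N$. The average of $n$ copies contains some $e_j$ with probability at least $1-(1-2^{-n})^N$. Yet each $e_j$ has distance at least $1/2$ from $\mathbf E\operatorname{co}X$.

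## 7. Concentration and limit laws for closed bounded sets in a Hilbert space

Let $\mathcal C$ be the complete metric space of non-empty closed bounded subsets of $H$. Sums are now followed by closure. All laws in this section are assumed tight for $\mathbf H$. Any countable family of them lives on a Polish subsemigroup containing the singletons, and the support functions lie in a separable Banach space. Thus Section 2 and Lemma 4.2 still apply. Implication (1), however, is lost.

The following inequality bounds the fluctuations of a non-convex sum by those of its convex hull. Put $f_y(A)=(1+\operatorname{dist}(y,A)^2)^{1/2}$.

**7.1 Theorem.** Let $Z=a+\sum_iW_i$, where $a\in H$ and the finitely many random sets $W_i$ are independent, with $\|W_i\|\le\delta$. Let $Z'$ be an independent copy of $Z$. For every $y\in H$,
$$\operatorname{Var}f_y(Z)\le3\,\mathbf E\,\mathbf H(\operatorname{co}Z,\operatorname{co}Z')^2+12\delta\,\mathbf E\|Z\|+12\delta^2\,\mathbf E\|Z\|^2 .$$

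*Proof.* Let $Z^{(i)}$ result from replacing $W_i$ by its copy $W_i'$. By the Efron–Stein inequality (Boucheron *et al.*, 2013), the variance is at most $\mathbf EV$, where $V=\sum_i(f_y(Z^{(i)})-f_y(Z))_+^2$.

The function $\phi(r)=(1+\|r\|^2)^{1/2}$ has gradient and Hessian of norm at most one. Choose $x_i\in W_i$ minimizing $\phi(a+\sum_ix_i-y)$ up to an error $\eta$, and let $\theta$ be the gradient at this point. Put $\rho_i=\|W_i-W_i'\|\le2\delta$. Replacing $x_i$ by any point of $W_i'$ gives
$$f_y(Z^{(i)})-f_y(Z)\le\eta+(h_{W_i'}-h_{W_i})(\theta)+\beta_{W_i}(\theta)+\rho_i^2/2 .$$
Letting $\eta\downarrow0$, we obtain
$$V\le3\sup_{\|\theta\|\le1}\sum_i(h_{W_i'}-h_{W_i})(\theta)^2+3\sup_{\|\theta\|\le1}\sum_i\beta_{W_i}(\theta)^2+3\delta^2\sum_i\rho_i^2 .$$

Let $s_i$ be independent random signs. The first supremum is at most $\mathbf E_s\|\sum_is_i(h_{W_i'}-h_{W_i})\|^2$. By symmetry, its expectation is at most $\mathbf E\|h_Z-h_{Z'}\|^2$. The second supremum is at most $4\delta\|Z\|$, because $\beta_{W_i}\le2\delta$ and $\sum_i\beta_{W_i}=\beta_Z$. Finally, choosing nearly longest vectors in $W_i-W_i'$ gives
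$$\sum_i\rho_i^2\le\mathbf E_s\Big\|\sum_is_i(W_i-W_i')\Big\|^2.$$
The expectation of the right side is $\mathbf E\|Z-Z'\|^2\le4\mathbf E\|Z\|^2$. ∎

Call $D\in\mathcal C$ *infinitesimally decomposable* if, for every $\delta>0$, it is within distance $\delta$ of a finite sum of sets of norm at most $\delta$. Every convex set in $\mathcal C$ has this property.

**7.2 Lemma.** In the setting of Lemma 4.1 with $\mathcal C$ in place of $\mathcal K$, we have $T=D+G$. Here $D$ is a fixed infinitesimally decomposable set and $G$ is a centered Gaussian vector. If the $U_{ni}$ in each row are identically distributed, then $D$ is convex.

*Proof.* The first part of the proof of Lemma 4.1, with the Riesz representation theorem, gives $\operatorname{co}T=K+G$ for a fixed closed bounded convex set $K$.

Let $\pi_d$ be the projection onto the first $d$ vectors of an orthonormal basis. Put
$$m_d(A)=\tfrac12\sum_{k\le d}\big(h_A(e_k)-h_A(-e_k)\big)e_k.$$
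This map is additive and Lipschitz, and $m_d(T)=m_d(K)+\pi_dG$. Apply Theorem 7.1 to $T_n-m_d(T_n)+m_d(K)$, whose random summands have norm at most $(1+\sqrt d)\delta_n$. Theorem 2.3(c) allows passage to the limit:
$$\operatorname{Var}f_y(T-\pi_dG)\le6\,\mathbf E\|G-\pi_dG\|^2 .$$
Letting $d\to\infty$ shows that $\operatorname{dist}(y,T-G)$ is a.s. constant. A countable dense set of points $y$ determines a closed set, so $D=T-G$ is non-random. It belongs to the support of $\mathcal L(T)$ and is therefore approximated by realizations of $T_n$. Splitting $a_n$ into short vectors shows that $D$ is infinitesimally decomposable.

For identically distributed rows, split each row into $m$ nearly equal groups. The width functions $\beta_{T_n}$ converge in mean, in the uniform norm, to $\beta_K$. By Jensen's inequality, the centered width function of each group sum tends to zero in mean. Each group sum therefore has diameter at most $m^{-1}\operatorname{diam}K+o(1)$ in probability.

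Take two points in a sum of sets with diameters $d_j$. Choosing randomly between their components produces a point of the sum within $\frac12(\sum_jd_j^2)^{1/2}$ of their midpoint. In the limit, every midpoint of $D$ is within $\operatorname{diam}K/(2\sqrt m)$ of $D$. Let $m\to\infty$. ∎

Let $\mathcal C_D$ be the closure of $\{A+D:A\in\mathcal C\}$. The rule
$$(A+D)\oplus(A'+D)=A+A'+D$$
is well defined and non-expansive in each argument. It therefore extends to $\mathcal C_D$, with neutral element $D$. For $C\in\mathcal C_D$ put $|C|=\|h_C-h_D\|$, so that $|A+D|=\|A\|$.

**7.3 Theorem.** A tight law on $\mathcal C$ is the limit law of the row sums of an infinitesimal array if and only if it is the weak limit of laws $\mathcal L(G+P_k-c_k)$ of the following form:

- $G$ is a centered Gaussian vector, $c_k\in H$, and $\varepsilon_k\downarrow0$;
- $D$ is a fixed infinitesimally decomposable set;
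- $P_k$ is the $\oplus$-sum of the points with $|C|>\varepsilon_k$ of one Poisson process on $\mathcal C_D$, independent of $G$, whose intensity is finite and tight on each set $\{|C|>\varepsilon\}$.

If each row of the array is identically distributed, then $D$ can be taken convex.

*Proof.* Suppose that $S_n\Rightarrow X$. By Theorem 2.1, the Lévy measure $M$ of $h_X$ is carried by support functions, so we regard it as a measure on convex sets. Choose radii $1\ge\varepsilon_k\downarrow0$ not charged by $M$.

*Small summands.* The Poisson sums of $\beta_A(u)$ with intensity $M|_{\varepsilon_k}$ are stochastically dominated by $\beta_X(u)$. By Campbell's criterion, Lemma 6.1 applies to $M$. Let $Q_k$ be the convex set with support function $\int_{\varepsilon_{k+1}<\|A\|\le\varepsilon_k}h_A\,dM$. Choose $x_k\in Q_k$ and put $c_k=\sum_{j<k}x_j$. Lemma 6.1 shows that $\operatorname{diam}(Q_k+\dots+Q_{l-1})\to0$ as $k\to\infty$, uniformly in $l>k$.

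The compensated Poisson sums of support functions over $\{\varepsilon_l<\|A\|\le\varepsilon_k\}$ also tend to zero in probability, by Theorems 2.2 and 2.3(b). The sums $T_n^{\varepsilon_k}$ and $T_n^{\varepsilon_l}$ differ exactly by the summands in this shell. As $n\to\infty$, the support function of their sum converges in law to the corresponding uncompensated Poisson sum. Thus, for every $\eta>0$,
$$\lim_{k\to\infty}\ \sup_{l>k}\ \limsup_{n\to\infty}\ \mathbf P\{\mathbf H(T_n^{\varepsilon_k}+c_k,\ T_n^{\varepsilon_l}+c_l)>\eta\}=0 .\tag{6}$$

The law of $\tilde T_n^{\varepsilon_k}$ is that of $S_n$ conditioned on having no summand of norm greater than $\varepsilon_k$. For large $n$ this event has probability bounded away from zero, so these laws are tight. Along a diagonal subsequence, $T_n^{\varepsilon_k}\Rightarrow T^k$ for all $k$. By (6), the laws of $T^k+c_k$ form a Cauchy sequence in the Prokhorov distance. Choose $n_k$ as in Theorem 4.3. Lemma 7.2 then identifies the limit as $\mathcal L(D+G)$, with $D$ convex for identically distributed rows. Put $\gamma=\mathcal L(G)$.

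*Large summands.* Fix $k$. For $l>k$, take the sets $U_{nj}$ of Lemma 4.2 at level $\varepsilon_l$, and put
$$\tau_n=\sum_i\mathcal L(X_{ni})|_{\varepsilon_k}*\mathcal L\Big(\sum_{j\ne i}U_{nj}\Big).$$
Considering the event that exactly one summand has norm greater than $\varepsilon_l$, we get $\mathcal L(S_n)\ge\kappa_l\tau_n$ for some $\kappa_l>0$ and all large $n$. Hence the $\tau_n$ are tight.

Omitting one $U_{nj}$ moves the sum by at most $\varepsilon_l$. Therefore the bounded Lipschitz distance between $\tau_n*\delta_{c_l}$ and $\Lambda_n|_{\varepsilon_k}*\delta_D*\gamma$ has an upper limit in $n$ that tends to zero as $l\to\infty$. The latter sequence is thus totally bounded, and hence tight. Translating a compact family of sets by a compact set of vectors preserves compactness, so the measures $\Lambda_n|_{\varepsilon_k}*\delta_D$ are tight as well.

Along a further diagonal subsequence they converge for every $k$. Since $M$ does not charge the radii $\varepsilon_k$, the limits are the restrictions of one measure on $\mathcal C_D$ to $\{|C|>\varepsilon_k\}$. Use this measure as the Poisson intensity. Lemma 4.2 gives $L_n^{\varepsilon_k}+D\Rightarrow P_k$. It also shows that $S_n$ is asymptotically the sum of the independent terms $L_n^{\varepsilon_k}-c_k$ and $T^k+c_k$. Since $T^k+c_k\Rightarrow D+G$, we obtain $G+P_k-c_k\Rightarrow X$.

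*Converse.* Approximate the intensity of $P_k$ by finitely supported measures on sets of the form $A+D$. This approximates $G+P_k-c_k$ in law by sums of $D$, a translated Gaussian vector and an ordinary compound Poisson set. Each of these is a limit of infinitesimal row sums. The class of such limits is closed under convolution and weak convergence. ∎

**7.4 Example.** Let $D$ be the set of indicator functions in $L^2[0,1]$, a classical counterexample to Lyapunov's convexity theorem (Diestel and Uhl, 1977). Splitting $[0,1]$ into $n$ equal intervals writes $D$ as a sum of sets of norm $n^{-1/2}$. Thus $\delta_D$ is a limit law of an infinitesimal array.

Suppose that $D$ were a.s. the sum of $n$ iid sets. Their support functions would equal $h_D/n$, so their norms would be at most $1/n$. The midpoint argument in Lemma 7.2 would put the constant function $1/2$ within $n^{-1/2}$ of $D$. Its distance from $D$ is $1/2$, so this is impossible for $n\ge5$. Hence $\delta_D$ is not infinitely divisible, and compactness cannot be dropped from Theorem 4.4.

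## 8. Conclusions

For random compact sets in a separable Banach space, the limits of infinitesimal Minkowski sums consist of a convex deterministic set, a Gaussian translation and Poisson jumps (Theorem 4.4). The distribution retains all information about the jumps except what is absorbed by the deterministic set (Theorem 5.2). This settles when the sums converge and when their limit is convex (Theorem 5.3, Corollary 5.4).

For closed bounded sets with tight laws in a separable Hilbert space, the same three components appear, but the deterministic one may be non-convex (Theorem 7.3). We have not proved uniqueness in that setting. Unbounded sets, pointwise sums of set-valued mappings, and an explicit description of all Lévy measures in infinite dimensions remain outside these results.
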